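# WHICH FUNCTIONS OF THE BIAS ARE VALUES OF COIN-TOSSING STOPPING PROBLEMS?

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Let $y_1,y_2,\dots$ be independent tosses of a coin, with $P_p(y_n=1)=p$ and $P_p(y_n=0)=q=1-p$, where $0<p<1$. A player who knows $p$ watches the tosses and stops when he pleases. He is then paid according to a schedule which involves the tosses but not $p$. His best expected payment is a function of $p$, and we wish to know which functions can arise in this way.

To be precise, a *game* is a real function $u$ on the finite words of 0's and 1's. Its rewards are $x_n=u(y_1\cdots y_n)$, $n\ge0$. Its *value* is $v(p)=\sup E_px_t$, taken over the stopping rules $t$ with $P_p(t<\infty)=1$ and $E_px_t^-<\infty$. We write $v^N(p)$ for the maximum over $t\le N$, and put $S_n=y_1+\cdots+y_n$ and $F_n=\sigma(y_1,\dots,y_n)$. A game is *Markov* if each $x_n$ is a function of $S_n$, and *monotone* if each $x_n$ is nondecreasing in every toss.

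Siegmund [13] showed that $v$ is obtained in complete generality from finite horizon values by three successive limits. He also showed that for $x_n=S_n/n$ the function $v$ is increasing and continuous. These results suggest three questions, which do not seem to have been considered.

(a) Which functions are values of games?

(b) Which are values of bounded monotone games?

(c) If a bounded game is to have a prescribed value, how fast can $v^N$ converge to it?

The closest earlier work concerns a single rule, used for all $p$, with output 0 or 1 (a "Bernoulli factory"). Keane and O'Brien [6] proved that $f:(0,1)\to(0,1)$ is the mean output of such a rule if and only if $f$ is continuous and $\min(f,1-f)\ge\min(p,q)^k$ for some $k$. Nacu and Peres [10] related the speed of the rule to the smoothness of $f$. Holtz, Nazarov and Peres [5] proved, for $f:[0,1]\to(0,1)$ and non-integer $\alpha$, that $f\in C^\alpha$ exactly when the probability of needing more than $N$ tosses can be made $O(\max\{(pq/N)^{1/2},1/N\}^\alpha)$. Lehrer, Solan and Solan [8] characterized the values of finite Markov decision processes as functions of the discount factor. Their player can be offered a choice between two processes, whereas ours only chooses between a number and going on. Christensen and Fischer [2] showed that particular stopping values are irregular as functions of the initial state.

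In Section 2 we answer (a). A function $f$ is a value if and only if it is bounded below and every set $\{f>c\}$ is a countable union of $G_\delta$ sets. In other words, every function which Siegmund's triple limit permits does occur. We also find the exact classes for rewards bounded on one side, and all possible pairs $(\lim v^N,v)$.

In Section 3 we answer (b), and here a new restriction appears. The value of a bounded monotone game may jump, but between its infimum and its supremum its slope is locally bounded away from zero. A quantitative form of this condition, together with boundedness, monotonicity and left continuity, is necessary and sufficient. Thus a staircase with one step is such a value, while a staircase with two steps is not.

In Section 4 we answer (c) on compact intervals, up to an arbitrarily small loss in the exponent. For $0<\alpha<2$, the rate $N^{-\alpha/(2-\alpha)}$ corresponds to the one-sided condition $f(p+h)+f(p-h)-2f(p)\ge-Ch^\alpha$. This rate is faster than the $N^{-\alpha/2}$ of [5], and only the concave irregularities of $f$ affect it.

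**2. A converse to the triple limit theorem.** Let $V(\omega;p)$ be the value of the game which remains after the word $\omega$ has been observed. Let $v^N(a,b)$ be $v^N$ for the rewards truncated below at $a$ and above at $b$. We use the following known results ([13], Theorems 1–3; see also [1]):

$$V(\omega;p)=\max\{u(\omega),\,pV(\omega1;p)+qV(\omega0;p)\},\tag{1}$$

$$v=\lim_{b\to\infty}\ \lim_{a\to-\infty}\ \lim_{N\to\infty}v^N(a,b).\tag{2}$$

The limits are monotone, and $v=\lim v^N$ if $u$ is bounded below.

Let $W_N(p,z)$ be the value with horizon $N$ of the rewards $\max(x_n,z)$. Equivalently, the player receives $z$ if he has not stopped by time $N$. The function $W_N$ is continuous on $[0,1]\times R$. In $z$ it is convex, nondecreasing and 1-Lipschitz. It is at least $z$, and it equals $v^N(p)$ when $z$ is at most the least reward up to time $N$. If $u$ is bounded above, (2) reads

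$$v(p)=\inf_z\sup_N W_N(p,z).\tag{3}$$

LEMMA 1. *Let a Markov game be defined up to time $N$, with least reward $\mu$. Let $h>v^N$ be continuous on $[0,1]$, and let $0<\delta<\frac12$. The game can be prolonged, as a Markov game, to a time $N'>N$ so that the new rewards are at most $\max h$ and*

$$W_{N'}(p,z)\le\max\{W_N(p,z),h(p)\}+\delta\quad\text{for all }p,z.\tag{4}$$

*In addition we may require whichever we please of the following.*

(I) *The new rewards are at least $\mu$, and $v^{N'}\ge h-\delta$.*

(II) *$v^{N'}=v^N$, and $W_{N'}(p,z)\ge h(p)-\delta$ for $\delta\le p\le1-\delta$, $z\ge-1/\delta$.*

PROOF. By convexity the equation $W_N(p,\psi)=h(p)$ has a unique solution $\psi(p)$, and $\mu<\psi\le h$. Being bounded and having a closed graph, $\psi$ is continuous.

We shall pay $X$ at time $N'$, and a constant $\lambda\le\min(\mu,\min X)$ at the times strictly between $N$ and $N'$. A player who passes time $N$ may then as well wait until $N'$. Hence

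$$z_1\le E_p(\max(X,z)\mid F_N)\le z_2\quad\text{implies}\quad W_N(p,z_1)\le W_{N'}(p,z)\le W_N(p,z_2).\tag{5}$$

Put $Y=\psi(S_{N'}/N')$. For large $N'$, Chebyshev's inequality gives $E_p(|Y-\psi(p)|\mid F_N)\le\delta/2$ for all $p\in[0,1]$ and all histories. Moreover

$$W_N(p,\max(\psi(p),z))=\max\{h(p),W_N(p,z)\}.$$

Thus (4) and (I) follow from (5) with $X=Y$ and $\lambda=\mu$.

For (II), let $B=\{S_{N'}\le N\}\cup\{S_{N'}\ge N'-N\}$, and put $X=\lambda$ on $B$, $X=Y$ elsewhere. Since $X\le Y$, (4) still holds. Take $N'$ so large that also

$$(\max|\psi|+1/\delta)\,P_p(B\mid F_N)\le\delta/2\qquad(\delta\le p\le1-\delta).$$

The lower bound in (II) then follows from (5), whatever $\lambda$ may be. Now $B$ occurs whenever the last $N'-N$ tosses agree, so $P_p(B\mid F_N)\ge2^{-N'}$ for every $p\in[0,1]$. We may therefore take $\lambda$ so negative that $E_p(X\mid F_N)\le\mu$ always. Then (5) with $z=\lambda$ gives $v^{N'}=v^N$. ∎

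The next fact is classical (see [3] for related characterizations). We include a proof.

LEMMA 2. *If $f$ is bounded on $(0,1)$ and each $\{f\ge c\}$ is a $G_\delta$, then $f=\limsup h_j$ for a uniformly bounded sequence of continuous functions on $[0,1]$.*

PROOF. Assume $0\le f\le1$. For dyadic $c\in[0,1]$, write $\{f\ge c\}$ as the intersection of decreasing open sets $U_i(c)\subset(0,1)$. When $c$ is a multiple of $2^{-i}$, let $U_{i,c}$ be the intersection of the $U_i(c')$ over the multiples $c'\in[0,c]$ of $2^{-i}$. Choose a sequence of continuous functions $e:[0,1]\to[0,1]$, vanishing off $U_{i,c}$, such that at each point of $U_{i,c}$ one of them equals 1 and all but finitely many vanish. Arrange the functions $ce$, for all $i$ and $c$, in one sequence.

For each $i$, one of these functions is at least $f(p)-2^{-i}$ at $p$. If $c'>f(p)$ is dyadic, then for large $i$ the point $p$ lies in no $U_{i,c}$ with $c\ge c'$. Hence only finitely many of the functions exceed $c'$ at $p$. ∎

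By a *draw* we mean an experiment, made with fresh tosses, whose two outcomes have prescribed probabilities not depending on $p$. To make one, produce fair bits by von Neumann's device [14], and compare them with the binary expansion of the prescribed probability until they first differ. The number of tosses used has an exponential tail, uniformly in the prescribed probability and for $p$ in a compact subset of $(0,1)$.

DEFINITION. Let $u_i$ be games with $x_0=0$, and let $w_i>0$, $\sum w_i=1$. Their *mixture* selects an index $I$ with law $(w_i)$ by successive draws, paying 0 meanwhile. When the selection ends, at a time $\tau$, the game $u_I$ is played on the subsequent tosses.

LEMMA 3. *The mixture has value $\sum w_iv_i$. Moreover $E_p(v_I^N;\tau\le N)\le v^{2N}\le\sum w_iv_i^{2N}$, so that $\lim v^N=\sum w_i\lim v_i^N$.*

PROOF. All the $v_i$ and $v_i^N$ are nonnegative, so nothing is gained by stopping before $\tau$. The upper bounds follow by conditioning on the word observed up to $\tau$. For the lower bound on $v$, use arbitrary admissible rules in finitely many of the games and stop at $\tau$ in the others. For that on $v^{2N}$, use an optimal rule of horizon $N$ after $\tau$ if $\tau\le N$, and otherwise stop at $N$. ∎

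THEOREM 1. *Let $f:(0,1)\to(-\infty,\infty]$.*

(a) *$f$ is the value of a game if and only if it is bounded below and each $\{f>c\}$ is a countable union of $G_\delta$ sets.*

(b) *$f$ is the value of a game bounded above if and only if it is bounded and each $\{f\ge c\}$ is a $G_\delta$.*

(c) *$f$ is the value of a game bounded below (respectively, of a bounded game) if and only if it is lower semicontinuous and bounded below (respectively, bounded).*

*In* (b) *and* (c) *the game may be taken Markov. In* (a) *and* (b) *the possible limits $\lim v^N$ are exactly the lower semicontinuous functions $g\le f$ which are bounded below.*

PROOF. We have $x_0\le\lim v^N\le v$, and increasing limits of continuous functions are lower semicontinuous. This gives necessity in (c) and in the last assertion. Write $v(a,b)$ and $v(b)$ for the results of the first one and the first two limits in (2). With $a,b$ running over integers and $i\ge1$,

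$$\{v(b)\ge c\}=\bigcap_{a,i}\{v(a,b)>c-1/i\},\qquad\{v>c\}=\bigcup_{b,i}\{v(b)\ge c+1/i\}.$$

This gives necessity in (b) and (a).

For the converses, let $g$ be lower semicontinuous and bounded below. Choose continuous $g_j$ on $[0,1]$ with $g_{j+1}\ge g_j+2^{-j}$ and $g_j\to g$ on $(0,1)$. Start with a constant $x_0<\min(0,\min g_1)$.

(c) Take $g=f$. At step $j$ apply Lemma 1(I) with $h=g_j$ and $\delta=2^{-j-1}$. After this step $|v^N-g_j|\le2^{-j-1}$, so $v^N<g_{j+1}$ and we may proceed. The rewards lie between $x_0$ and $\sup f$, and $v=\lim v^N=f$.

(b) Take $h_j$ from Lemma 2. Let step $j$ consist of the prolongation just described, followed by one of type (II) with $h=\max(h_j,g_{j+1})$ and the same $\delta$. The second prolongation does not change $v^N$, so again $\lim v^N=g$. The rewards are bounded above, and (3) and (II) give $v\ge\limsup h_j=f$. If step $i$ ends at time $N$, then (4) gives

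$$\sup_{N'}W_{N'}(p,z)\le\max\Big\{W_N(p,z),\ g(p),\ \sup_{j>i}h_j(p)\Big\}+2^{-i}.$$

As $z\to-\infty$, $W_N(p,z)\to v^N(p)\le g(p)\le f(p)$. Letting then $i\to\infty$, we obtain $v\le f$.

(a) We may assume $g\ge0$. Put $d=f-g$ where $g<\infty$, and $d=0$ elsewhere. For $c\ge0$ the set $\{d>c\}$ is the union over rational $s$ of $\{g\le s\}\cap\{f>s+c\}$. Hence $d$ is the supremum of a sequence of functions $c1_A$, with $c\ge0$ and $A$ a $G_\delta$.

Each increment of the partial maxima of this sequence is a finite nonnegative combination of indicators of sets $A\cap A'$, where $A$ is a $G_\delta$ and $A'$ is an $F_\sigma$. An $F_\sigma$ is a countable disjoint union of differences of closed sets, and these are $G_\delta$ sets. Therefore

$$d=\sum_{i\ge2}c_i1_{A_i},\qquad c_i\ge0,\quad A_i\text{ a }G_\delta.$$

By (c) there is a game $u_1$ with $v_1=\lim v_1^N=2g$. By (b) there are games $u_i$, $i\ge2$, with $v_i=2^ic_i1_{A_i}$ and $\lim v_i^N=0$. Raising their initial rewards to 0 changes none of these functions. Their mixture with weights $2^{-i}$ is the required game. ∎

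EXAMPLE 1. There is a Markov game, bounded above, which is worth 1 for irrational $p$ and 0 for rational $p$. The opposite assignment is also a value, but only of games unbounded in both directions. The numbers normal to base 2 form an $F_{\sigma\delta}$ which is not a $G_{\delta\sigma}$ [7]. Hence some game is worth 0 at the normal $p$ and 1 at the others, and no game is worth 1 at the normal $p$ and 0 at the others.

We do not know whether the game in (a) can always be taken Markov.

**3. Monotone case.** For a bounded monotone game, backward induction and passage to the limit show that $V(\omega;p)$ is nondecreasing in $p$ and in each letter of $\omega$. Since $v$ is also lower semicontinuous, it is left continuous. We now show that it satisfies one more condition.

DEFINITION. A bounded nondecreasing function $f$ on $(0,1)$ is *steep* if for every $c<\sup f$ there is a positive integer $k$ such that

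$$f(p)-p^k/k\ \text{ is nondecreasing on }\ \{p:\inf f<f(p)\le c\}.\tag{6}$$

The set in (6) is bounded away from 1. Hence multiplying $f$ by a positive constant only changes $k$, and steepness is preserved by increasing affine maps.

LEMMA 4. *The value of a bounded monotone game is steep.*

PROOF. Let $m=\inf v$, $c<\sup v$ and $D=\{m<v\le c\}$. Choose $r<1$ with $D\subset(0,r]$. Call $\omega$ *live* for $p$ if $V(\omega';p)>u(\omega')$ for every initial segment $\omega'$ of $\omega$, including the empty word and $\omega$ itself. Put $d(\omega;p)=V(\omega1;p)-V(\omega0;p)\ge0$.

Let $p<p'$ and $\Delta(\omega)=V(\omega;p')-V(\omega;p)\ge0$. If $\omega$ is live for $p$, (1) gives

$$\Delta(\omega)\ge p'\Delta(\omega1)+q'\Delta(\omega0)+(p'-p)\,d(\omega;p).$$

Applying this along $\omega$, we obtain an inequality in the spirit of Russo's formula [12]:

$$v(p')-v(p)\ge(p'-p)\,P_{p'}(\omega)\,d(\omega;p).$$

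It suffices to find $n$ such that every $p\in D$ has a live word of length at most $n$ with $d\ge1/n$. For $p<p'$ in $D$ the right side is then at least $(p'-p)\,p'^{\,n}(1-r)^n/n$. For a fixed large $k$ this exceeds $(p'-p)\,p'^{\,k-1}$, which gives (6).

Suppose that there is no such $n$. Choose $p_j\in D$ for which all live words of length at most $j$ have $d<1/j$. Passing to a subsequence, we may assume that $p_j\to p_*$, that $V(\omega;p_j)\to Z(\omega)$ for all $\omega$, and that each word is either eventually live or eventually not live. Let $\Lambda$ be the set of eventually live words. It contains the empty word, since $v(p_j)>m\ge x_0$.

The function $Z$ is monotone, $Z\ge u$, and $Z(y_1\cdots y_n)$ is a supermartingale under $P_{p_*}$. For $\omega\in\Lambda$ we have $Z(\omega0)=Z(\omega1)=Z(\omega)$. Hence $Z$ equals $z=\lim v(p_j)\le c$ on $\Lambda$ and on the immediate successors of its words. If such a successor $\omega$ is not in $\Lambda$, then

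$$V(\omega;p_j)=u(\omega)=z\quad\text{for large }j.\tag{7}$$

Since $z<\sup v\le\sup u$, monotonicity gives an $n$ with $Z(1^n)>z$. So there is a first word $1^i$ not in $\Lambda$. All rewards before time $i$ are at most $z$, and by (7) so are all the $V(\omega;p_j)$ with $\omega$ of length $i$, for large $j$. Thus $m<v(p_j)\le z$.

The inequality $m<z$ has two consequences. First $p_*>0$, because $v(0+)=m$. Second, every word $0^i$ is in $\Lambda$; otherwise (7) would give $x_i\ge z$ identically for some $i$, and so $m\ge z$. Hence $Z(0^n)=z$, and $Z\ge z$ on all words of length $n$. Since $Z(1^n)>z$ and $p_*>0$, we obtain $z\ge E_{p_*}Z(y_1\cdots y_n)>z$, a contradiction. ∎

Lemma 1 will not serve for the converse, because its function $\psi$ need not be monotone. Instead we add one threshold payment at a time, whenever the prescribed value leaves room for it.

LEMMA 5. *Let $f$ be nondecreasing and left continuous, with $0<\inf f<\sup f=1$. Suppose that for each $c<1$ there is a $k$ such that $f(p)-p^k/k$ is nondecreasing on all of $\{f\le c\}$. Then $f$ is the value of a game with $x_0=0$ whose other rewards are 0 or of the form $\zeta1_{\{S_n\ge n\theta\}}$, with $0<\zeta,\theta<1$ depending on $n$.*

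PROOF. Let $(r_j,\theta_j,\zeta_j)$, $j\ge1$, run through the triples of rationals in $(0,1)$ with $r<\theta$, each triple occurring infinitely often. Let $k_j$ correspond to $c=(1+\zeta_j)/2$. We shall choose times $0=n_0<n_1<\cdots$. Write $B_j=\{S_{n_j}\ge n_j\theta_j\}$, and abbreviate $W_{n_j}$ to $W^j$. The index $j$ is *accepted* if

$$W^{j-1}(r_j,\zeta_j)<f(r_j),$$

and in that case $x_{n_j}=\zeta_j1_{B_j}$. All other rewards are 0. We require

$$(n_j/p)\,P_p(B_j)\le2^{-j-1}p^{k_j-1}\qquad(0<p\le r_j),\tag{8}$$

$$W^j(r_i,\zeta_i)<f(r_i)\qquad\text{for all accepted }i\le j.\tag{9}$$

We first show that if (8) and (9) hold up to stage $j$, then for $z\ge0$ and $p\le p'$

$$W^j(p,z)<f(p)\quad\text{implies}\quad W^j(p',z)<f(p').\tag{10}$$

Let $K$ be the set of accepted $i\le j$ with $\zeta_i>z$. We use induction on the size of $K$. If $p'\ge r_i$ for some $i\in K$, then (9) and the induction hypothesis at level $\zeta_i$ give $W^j(p',z)\le W^j(p',\zeta_i)<f(p')$.

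Otherwise $p'<r_i$ for all $i\in K$. Suppose that $f(p')\le W^j(p',z)$. We have

$$W^j(p,z)=z+\max_t\sum_{i\in K}(\zeta_i-z)\,P_p(t=n_i,\ B_i).\tag{11}$$

Since $z<1$, (8) yields $f(p')\le W^j(p',z)\le(1+z)/2$. Therefore

$$f(p')-f(p)\ge(p'^{\,k_i}-p^{k_i})/k_i\qquad(i\in K).$$

An event of $F_{n_i}$ contained in $B_i$ has a probability whose derivative in $p$ is at most $(n_i/p)P_p(B_i)$. So (8) and (11) give

$$W^j(p',z)-W^j(p,z)\le\sum_{i\in K}2^{-i-1}(p'^{\,k_i}-p^{k_i})/k_i\le f(p')-f(p).$$

This contradicts $W^j(p,z)<f(p)$, and (10) is proved.

Next we show that every sufficiently large $n_j$ satisfies (8) and (9). For $p\le\theta$, Chernoff's bound gives $P_p(S_n\ge n\theta)\le\rho(p)^n$, where $\rho(p)=(p/\theta)^\theta(q/(1-\theta))^{1-\theta}$. The function $\rho$ is increasing, is less than 1 for $p<\theta$, and is $O(p^\theta)$. This gives (8).

If $j$ is not accepted, (9) is inherited from stage $j-1$. Suppose that $j$ is accepted. Then $W^j=W^{j-1}$ for $z\ge\zeta_j$, which gives (9) for $i=j$. For an accepted $i<j$ with $r_i\le r_j$, the left side of (9) increases by at most $P_{r_i}(B_j)$, which tends to 0 as $n_j\to\infty$. If instead $r_i>r_j$, then (9) and (10) at stage $j-1$, together with the acceptance of $j$, give

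$$W^j(r_i,\zeta_i)\le W^{j-1}(r_i,\max(\zeta_i,\zeta_j))<f(r_i).$$

The game is now defined.

As $p\to0$, $W^j(p,0)\to0<\inf f$. By (10), $W^j(p,0)<f(p)$ for all $p$, and so $v\le f$.

For the reverse inequality, fix $p$. Let $H$ consist of 0 and of those $\zeta$ for which some triple $(r,\theta,\zeta)$ with $\theta<p$ is accepted infinitely often. By the law of large numbers, a player who has passed time $n_j$ can collect any $\zeta\in H$ with probability arbitrarily near 1. Hence, with $\ell=\sup H$,

$$\ell\le W^j(p,\ell)\le v(p)\qquad\text{for all }j.$$

Suppose that $v(p)<f(p)$. By left continuity there are rationals $r<\theta<p$ and $\ell<\zeta<1$ with $v(p)+\zeta-\ell<f(r)$. Then for every $j$

$$W^j(r,\zeta)\le W^j(p,\zeta)\le v(p)+\zeta-\ell<f(r).$$

The triple $(r,\theta,\zeta)$ is therefore accepted whenever it occurs. So $\zeta\in H$, contrary to $\zeta>\ell$. ∎

THEOREM 2. *A function $f$ on $(0,1)$ is the value of a bounded monotone game if and only if it is bounded, nondecreasing, left continuous and steep. The game may then be taken Markov, with each $x_n$ assuming at most two values.*

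PROOF. Necessity has been proved. For sufficiency we may assume that $f$ is not constant. If $m=\inf f$ is not attained, Lemma 5 applies after an affine change of scale.

Otherwise let $p_0$ be the last point at which $f=m$. Put $\tilde f(p)=m+p-p_0$ for $p\le p_0$, and $\tilde f=f$ elsewhere. After a change of scale, Lemma 5 gives a game with value $\tilde f$ and $x_0<\inf\tilde f$. Raise $x_0$ to $m$. By (1) the value becomes $\max(m,\tilde f)=f$. ∎

EXAMPLE 2. Let $\kappa$ be the Cantor function. The functions

$$1_{\{p>1/2\}},\qquad p+\kappa(p),\qquad 1-e^{-1/q}$$

are values of bounded monotone games. The functions

$$1_{\{p>1/3\}}+1_{\{p>2/3\}},\qquad\kappa(p),\qquad e^{-1/p},\qquad(p-\tfrac12)^3$$

are not, although they are nondecreasing and, by Theorem 1(c), are values of bounded Markov games.

**4. Speed of backward induction.** Throughout this section $J$ and $J'$ are compact intervals in $(0,1)$, with $J$ in the interior of $J'$. We fix $0<\alpha<2$, put $\gamma=\alpha/(2-\alpha)$, and consider the condition

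$$f(p+h)+f(p-h)-2f(p)\ge-Ch^\alpha\qquad(h>0).\tag{12}$$

The letter $C$ denotes constants which may change from line to line.

We first break $f$ into semiconvex pieces, using what are called its proximal hulls in [11].

LEMMA 6. *If $f\ge0$ is continuous and satisfies* (12) *on $J'$, then $f=\sum_{j\ge0}g_j$ on $J'$, where $0\le g_j\le C4^{-j\gamma}$ and $g_j+4^jp^2$ is convex.*

PROOF. Let $f_j+4^jp^2$ be the convex envelope of $f+4^jp^2$ on $J'$. Then $f_j$ is continuous, $0\le f_j\le f_{j+1}\le f$, and $f_j=f$ at the ends of $J'$. On each component of $\{f_j<f\}$ the function $f_j+4^jp^2$ is linear.

Suppose that $e=f-f_j$ has a positive maximum at $p$, and let $h$ be the distance from $p$ to the nearer end of its component. Then

$$-e(p)\ge e(p+h)+e(p-h)-2e(p)\ge-Ch^\alpha+2\cdot4^jh^2.$$

Hence $e\le\sup_h(Ch^\alpha-2\cdot4^jh^2)\le C4^{-j\gamma}$.

Put $g_0=f_0$ and $g_j=f_j-f_{j-1}$. Near a point where $f_{j-1}<f$, the function $-f_{j-1}$ is convex, and so is $g_j+4^jp^2$. At a point where $f_{j-1}=f$, the nonnegative function $g_j$ vanishes, so the tangent to $4^jp^2$ supports $g_j+4^jp^2$. A continuous function with a local supporting line at every interior point is convex. ∎

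Let $\|D\|$ be the supremum norm on $[0,1]$, let $\|D\|_k=\max_{r\le k}\|D^{(r)}\|$, and let $B_nD(p)=E_pD(S_n/n)$ be the Bernstein operator. The following estimate is known; see [9] and [4].

LEMMA 7. *For smooth $D$ and $k\le2M\le n$ we have $\|B_nD\|_k\le\|D\|_k$ and $\|(1-B_n)^MD\|\le C_Mn^{-M}\|D\|_{2M}$.*

PROOF. With $U_1,U_2,\dots$ independent and uniform on $(0,1)$, the usual formula for the derivatives of $B_nD$ reads

$$(B_nD)^{(r)}(p)=\frac{n(n-1)\cdots(n-r+1)}{n^r}\,E_pD^{(r)}\Big(\frac{S_{n-r}+U_1+\cdots+U_r}{n}\Big).$$

This gives the first assertion. The factor in front is $1-O(1/n)$, and the argument has mean $p+O(1/n)$ and variance $O(1/n)$. Taylor's formula gives $\|(1-B_n)D\|_r\le Cn^{-1}\|D\|_{r+2}$, which we iterate. ∎

In the next construction the player is offered exits. He never needs them when his time is unlimited, but they greatly improve his return when it is limited.

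LEMMA 8. *Let $0<\delta<1$ and $A\ge1$. There are constants $C$ and $L_0$, depending only on $J,J',\delta,A$, with the following property. Let $L\ge L_0$, and suppose that $0\le G\le1$ and $G+L^2p^2$ is convex on $J'$. Then there is a game with $x_0=0$ and $|x_n|\le C$ such that, on $J$,*

$$v=G,\qquad v-v^N\le CN^{-A}\quad\text{for }N\ge CL^{2+\delta}.$$

PROOF. We first represent $G$ as the mean of a random function of simple form. Take a smooth $\chi\ge0$, vanishing off $(-1,1)$, with $\sum_i\chi(x-i)=1$. Put $\chi_i(p)=\chi(Lp-i)$, and retain the $i$ for which $\chi_i$ is not identically zero on $J$. If $L_0$ is large, there are at most $2L$ of these, and for each of them the interval $|Lp-i|\le2$ lies in $J'$.

On that interval $G+(Lp-i)^2$ is convex and lies between 0 and 5. Its slopes on $J_i=\{|Lp-i|\le1\}$ are therefore at most $5L$ in absolute value. Representing it by means of its second derivative, we have on $J_i$

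$$G(p)=R_i(Lp-i)+s_iE|p-\xi_i|.$$

Here $R_i$ is a quadratic with bounded coefficients, $0\le s_i\le5L$, and $\xi_i$ is a random point of $J_i$. Take the $\xi_i$ independent, and choose one of the two parities fairly and independently of them. Put

$$R=\sum_i\chi_i(p)R_i(Lp-i),\qquad Q=2\sum_{i\text{ of the chosen parity}}s_i\chi_i(p)(p-\xi_i),\qquad\Phi=R+|Q|.$$

At most one term of $Q$ is nonzero at any point, so $G=E\Phi$ on $J$. Also $\|R\|_r+\|Q\|_r\le C_rL^r$.

Next we approximate $\Phi$ by smooth functions. For $l\ge1$ put

$$\lambda_l=2^lL,\qquad\epsilon_l=\lambda_l^{-3A},\qquad n_l=\lceil\lambda_l^{2+\delta}\rceil.$$

Locate each $\xi_i$ by $\lceil\log_2(20/\epsilon_l)\rceil$ successive bisections of $J_i$, and replace it by the left end of the resulting interval. This turns $Q$ into a function $Q_l$ with the same bounds on its derivatives, and $\|Q-Q_l\|\le\epsilon_l$. Fix a smooth $\varphi$ with $|x|-2\le\varphi(x)\le|x|$ and $\varphi(x)=|x|$ off $(-1,0)$. Put $T_0=0$ and

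$$T_l=R+2^{-l}\varphi((-2)^lQ_l).$$

Then $T_l\le\Phi+\epsilon_l$ and $\|T_l-\Phi\|\le3\cdot2^{-l}$. Every derivative of $\varphi$ of positive order is bounded, so the chain rule gives

$$\|2^l(T_l-T_{l-1})\|_r\le C_r\lambda_l^r\qquad(r\ge0).\tag{13}$$

Moreover one of any two consecutive approximations is very accurate at a given point. Indeed, since $\varphi$ is Lipschitz and $\varphi(x)=x$ for $x\ge0$,

$$T_l(p)\ge\Phi(p)-\epsilon_l\ \text{ if }(-1)^lQ_l(p)\ge0,\qquad T_{l+1}(p)\ge\Phi(p)-C\epsilon_l\ \text{ otherwise}.\tag{14}$$

We now replace the $T_l$ by polynomials $\Pi_l$, carrying each error forward to the next stage. Fix an integer $M\ge3A/\delta$, and take $L_0\ge2M$. Put $\Pi_0=0$ and

$$D_l=2^l(T_l-\Pi_{l-1}),\qquad\Gamma_l=(1-B_{n_l})^MD_l,\qquad\Pi_l=T_l-2^{-l}\Gamma_l.$$

Then

$$2^l(\Pi_l-\Pi_{l-1})=B_{n_l}c_l,\qquad\text{where }c_l=\sum_{i=0}^{M-1}(1-B_{n_l})^iD_l.\tag{15}$$

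Since $D_{l+1}=2^{l+1}(T_{l+1}-T_l)+2\Gamma_l$, Lemma 7 and (13) give

$$\|D_{l+1}\|_{2M}\le C\lambda_{l+1}^{2M}+2^{M+1}\|D_l\|_{2M}.$$

As $2^{M+1}\le\frac12\,4^M$, induction gives $\|D_l\|_{2M}\le C\lambda_l^{2M}$. By Lemma 7, $\|\Gamma_l\|\le C\lambda_l^{-\delta M}\le C\epsilon_l$. It follows from (13) that $\|D_l\|\le C$, and so $\|c_l\|\le C$. Also, for a constant $C_1$,

$$\|\Pi_l-T_l\|\le C\epsilon_l,\qquad\Pi_l\le\Phi+C_1\epsilon_l.\tag{16}$$

Both $\Pi_l$ and $c_l$ are determined by the parity and the bisections which define $Q_l$.

The game has $x_0=0$ and proceeds in stages $l=1,2,\dots$. Stage $l$ begins with the further draws needed to determine $Q_l$, each made with the appropriate conditional probability. A fair draw then decides between two possibilities.

(i) The coin is tossed $n_l$ more times. From then on the reward is always $X$, the value of $c_l$ at the proportion of heads among these tosses.

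(ii) The reward at this moment, which we call *exit $l$*, is $-2^lC_1\epsilon_l$, and stage $l+1$ begins.

These rewards are bounded. At all other times $n\ge1$ the reward is a constant lower bound for them.

The payment $X$ is defined with probability one. By (15) and the uniform convergence of $\Pi_k$ to $\Phi$, its conditional expectation at exit $l$ is

$$\sum_{k>l}2^{l-k}E\big(2^k(\Pi_k-\Pi_{k-1})(p)\mid\text{draws so far}\big)=2^lE\big(\Phi(p)-\Pi_l(p)\mid\text{draws so far}\big).\tag{17}$$

By (16) this is at least the reward at that exit. In the same way $E_pX=G(p)\ge x_0$ for $p\in J$. Thus $x_n\le E_p(X\mid F_n)$ for all $n$, it is optimal to wait for $X$, and $v=G$ on $J$.

Finally let $N\ge2n_2$, and let $l$ be the largest index with $2n_{l+1}\le N$. Then $N\le C\lambda_l^3$, so $\epsilon_l\le CN^{-A}$. Consider the rule $t$ which takes $X$ as soon as it is offered, takes exit $l$ if $(-1)^lQ_l(p)\ge0$, and otherwise takes exit $l+1$. Exit $k$ is offered with probability $2^{-k}$, independently of the parity and the bisections. Hence (14), (16) and (17) give

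$$E_px_t\ge G(p)-C\epsilon_l.$$

This rule uses at most $N/2$ tosses under (i), and makes at most $CL\log\lambda_l\le CN^{1/2}\log N$ draws. The lengths of the draws have uniformly exponential tails given the past, so $P_p(t>N)\le Ce^{-N/C}$ on $J$. The rule $\min(t,N)$ therefore gives the required bound. ∎

THEOREM 3. *Let $0<\alpha<2$ and $\gamma=\alpha/(2-\alpha)$.*

(a) *If a bounded game satisfies $\sup_J(v-v^N)=O(N^{-\gamma})$, then $v$ is continuous and satisfies* (12) *on $J$.*

(b) *If $f$ is continuous and satisfies* (12) *on $J'$, then for every $\gamma'<\gamma$ there is a bounded game with $v=f$ on $J$ and $\sup_J(v-v^N)=O(N^{-\gamma'})$.*

PROOF. (a) Continuity follows from uniform convergence. If $t\le N$, differentiating the likelihood twice gives

$$\Big|\frac{d^2}{dp^2}E_px_t\Big|\le\frac{2N\sup|u|}{pq}.$$

Hence $v^N+CNp^2$ is convex on $J$. The left side of (12), for $v$, is therefore at least $-C(Nh^2+N^{-\gamma})$. Take $N=\lceil h^{\alpha-2}\rceil$.

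(b) We may assume $f\ge0$. Take $g_j$ from Lemma 6, let $0<\delta<\min(1,\gamma)$, and put $w_j=(1-4^{-\delta})4^{-j\delta}$. After multiplying $f$ by a small constant, Lemma 8 applies to $G=g_j/w_j$ with

$$L=L_j=\max(L_0,2^{j(1+\delta)}),\qquad A=\max(1,\gamma).$$

Form the mixture of the resulting games with weights $w_j$. It is bounded, and its value on $J$ is $f$. The selection time $\tau$ consists of a geometric number of draws, and so has an exponential tail on $J$. By Lemma 3, uniformly on $J$,

$$v-v^{2N}\le P_p(\tau>N)+CN^{-A}+\sum_{j:\ CL_j^{2+\delta}>N}g_j=O\big(N^{-2\gamma/((1+\delta)(2+\delta))}\big).$$

It remains to take $\delta$ small. ∎

EXAMPLE 3. Let $\frac12$ be interior to $J$, and let $f(p)=-|p-\frac12|^\alpha$. Then (12) holds with exponent $\alpha$ and with no larger exponent. Hence the supremum of the exponents of convergence, over bounded games with value $f$ on $J$, is exactly $\alpha/(2-\alpha)$. In particular it is 1 for $-|p-\frac12|$. For $+|p-\frac12|$, and for every convex function on $(0,1)$, it is infinite.

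The games of Theorem 3(b) are not Markov, and we make no claim about the endpoint $\gamma'=\gamma$.
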